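# Exact Limits of Inverted-Pendulum Walking under Unknown Vertical and Horizontal Ground Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for walking on ground with unknown motion are usually sufficient conditions for one particular controller. We determine what any controller can achieve for the constant-height inverted pendulum, when the ground accelerations are bounded in amplitude and the ankle is too weak to cancel the horizontal one. First, a one-parameter test decides whether a fall can be avoided under limits on leg reach, step length and step rate. The test is exact when there is no preview, and also for point feet with less than one step of preview. Whenever it is passed, a clipped linear foot-placement law at fixed cadence succeeds. Second, with no separate step limit, we obtain in closed form the vertical acceleration beyond which no leg is long enough, and show that one step of preview is as good as complete foreknowledge. Third, at fixed cadence and without preview, we give an exact condition for following a commanded gait under torque gating and impact errors. Finally, for unknown sinusoidal motion whose past is measured, an adaptive law with unrestricted step length asymptotically attains the worst-case reach of a controller that knows the future.

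## I. Introduction

A robot walking on a vehicle or a deck feels the acceleration of its support in two ways [1], [2]. The horizontal part is an additive force. The vertical part changes the rate at which the robot falls, so its effect grows with the robot's own motion. A designer needs to know which ground motions can be survived at all, and how much is gained by predicting them.

On still ground, capturability and viability describe the states from which a fall can be avoided [3], [4], including when step times are adjustable [5]. On moving ground, [6] and [7] assume that the motion is known. For unknown vertical motion, [8] gives sufficient stability conditions for footstep feedback. For additive uncertainty, [9] bounds the tracking error of linear balance feedback, and [10] plans against two extreme horizontal motions. Chang, Stewart, Ioannou and Gu [1], following [11], reject unknown sinusoidal motion with the ankle. Their guarantee neglects vertical acceleration, and they leave torque clipping, torque gating and variable stance duration open. We know of no necessary and sufficient condition that covers unknown vertical motion and all controllers.

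This paper gives such conditions for the walking model of [1], in the regime where the ankle alone cannot hold the robot. The contributions are:

1. A *Reversal Test* decides whether a fall can be avoided. Its necessity holds against all controllers, including those that choose their step times, provided there is either no preview or no ankle torque (Theorem 1).
2. When only the reach limits the step length, the test gives the least reach and a sharp limit on vertical motion (Theorem 2). Suppose the pendulum's natural frequency can vary in $[\alpha,\beta]$, each step lasts at least $T$, and there is no preview. Then some finite reach suffices if and only if
$$\beta\tanh\frac{\beta T}{2}\,\tanh\frac{\alpha\beta T}{\alpha+\beta}<\alpha. \tag{1}$$
3. At fixed cadence and without preview, following an $N$-periodic gait under gating and impact errors is equivalent to a convex feasibility problem in $4N$ scalars (Theorem 3).
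4. For sinusoidal motion whose past is measured, adaptation keeps the state bounded even when (1) fails, and attains the optimal worst-case reach in steady state (Theorem 4).

The proofs use the comparison principle for monotone systems [12]. Partial orders have been used for safety problems in [13], and the effect of preview on invariant sets was studied in [14]. Placing the foot in proportion to velocity goes back to Raibert [15].

Sections II and III set up the problem. Sections IV–VI give the exact conditions, and Section VII treats adaptation. Sections VIII–X contain a case study, a discussion and the conclusion. All proofs are in the appendix.

## II. Preliminaries and Notation

A *state* is a pair $(x,\dot x)$, and states are compared componentwise. A set of states is a *lower set* if it contains every state below one of its members. Trajectories are right-continuous, and $t^-$ denotes a left limit. A *step* $s$ replaces $x$ by $x-s$ and leaves $\dot x$ unchanged. We fix $0<\alpha\le\beta$.

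**Lemma 1 (Comparison).** Let $\varphi$ be measurable with values in $[\alpha^2,\beta^2]$. Let $\dot d$ be locally absolutely continuous, with $\ddot d\ge\varphi d$ almost everywhere.

(i) Suppose $(d,\dot d)(t_0)\ge0$. Allow $d$ to jump at isolated times, provided its jumps in $(t_0,t]$ have a nonnegative sum for every $t$. Then $(d,\dot d)\ge0$ after $t_0$. If $(d,\dot d)(t_0)\neq0$, then for $t>t_0$ we have $d>0$ and $\dot d$ strictly increasing, with $\dot d\to\infty$ on an unbounded interval.

(ii) Suppose $d$ has no jumps and $d(t_1)\ge0\ge\dot d(t_1)$. Then $d\ge0$ and $\dot d\le\dot d(t_1)$ before $t_1$. Both inequalities are strict if $(d,\dot d)(t_1)\ne0$.

*Proof: see Appendix A.*

## III. Problem Formulation

Let $x$ be the horizontal position of the center of mass relative to the stance foot, and $z_{sc}$ its constant height above the ground. The model of [1], for now without impact errors, is
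$$\ddot x=f(t)x-a(t)-u(t),\qquad x(t_k)=x(t_k^-)-s_k. \tag{2}$$
Here $f=(g+\ddot z_{ws})/z_{sc}$ contains the vertical ground acceleration $\ddot z_{ws}$. The term $a$ is the horizontal ground acceleration, and $u$ is the ankle torque divided by mass times height.

A *ground motion* is any measurable pair $(f,a)$ with
$$\alpha^2\le f(t)\le\beta^2,\qquad |a(t)|\le A. \tag{3}$$
The robot chooses finitely or infinitely many touchdown times $0=t_0<t_1<\cdots$, the steps, and a measurable torque, subject to
$$t_{k+1}-t_k\ge T,\qquad |s_k|\le S,\qquad |u(t)|\le U. \tag{4}$$

Fix the initial state. A *controller with preview* $H\ge0$ assigns these decisions to each ground motion, so that motions which agree on $[0,t+H]$ receive the same decisions on $[0,t]$. The case $H=0$ includes every deterministic causal feedback law, adaptive or not. A controller is *safe* if $|x|$ never exceeds the reach $R$, for every ground motion.

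If $U\ge A$, the choice $u=-a$ holds the robot at rest. We therefore assume $U<A$ and define
$$D=A-U,\qquad \ell=D/\alpha^2,\qquad F(x)=\max\{\alpha^2x,\beta^2x\}+D.$$
The length $\ell$ is the lean that balances the strongest steady push under the weakest gravity. With $u=-(U/A)a$, the flow in (2) becomes
$$\ddot x=f(t)x+w(t),\qquad |w|\le D, \tag{5}$$
and $F(x)$ is the largest acceleration that (5) permits. We call a solution of $\ddot x=F(x)$, with specified steps, a *pushed trajectory*.

## IV. Solvability of the Balance Problem

This section reduces safety to the behavior of two pushed trajectories. The first is the periodic gait of a robot that is pushed forward without interruption.

**Lemma 2 (Pushed Gait).** For $V\ge0$ and $D\ge0$, the problem
$$\ddot X=F(X),\qquad \dot X(0)=\dot X(T)=V$$
has a unique solution $X_V$, which depends continuously on $(V,D)$. We have $X_0\equiv-\ell$, and $0<\dot X_V\le V$ when $V>0$. The reach and stride
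$$r(V)=-X_V(0),\qquad \sigma(V)=X_V(T)-X_V(0)$$
are strictly increasing in $V$, and $|X_V|\le r(V)$.

*Proof: see Appendix B.*

Taking the step $\sigma(V)$ at times $T,2T,\dots$ extends $X_V$ periodically.

The second trajectory describes a reversal of the push. Let $H<T$, and suppose the push reverses at time $H$, the first instant that was hidden when the foot was placed. The robot responds with its longest and fastest steps. After reflecting the $x$-axis, the motion is the pushed trajectory $Z_V$ with
$$(Z_V,\dot Z_V)(H)=-(X_V,\dot X_V)(H)$$
and with the step $S$ at times $T,2T,\dots$.

**Theorem 1 (Reversal Test).** Let $0\le H<T$, and consider the conditions
$$r(V)\le R,\qquad \sigma(V)\le S,\qquad \dot Z_V(nT)\le V\quad\text{for all }n\ge1. \tag{6}$$

(a) Suppose some $V\ge0$ satisfies (6), and take the least such $V$. Then $\kappa=-X_V(H)/\dot X_V(H)$ is finite and nonnegative, and the following controller is safe from the state $(0,0)$. Set $t_k=kT$ and $u=-(U/A)a$. Compute the unique step for which
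$$x(t_k+H)+\kappa\,\dot x(t_k+H)=0, \tag{7}$$
and clip it to $[-S,S]$.

(b) Suppose no $V\ge0$ satisfies (6), and that $U=0$ or $H=0$. Then no controller is safe, from any initial state.

*Proof: see Appendix D.*

In the cases covered by (b), the theorem has three consequences. (1) Among all ground motions, it is enough to examine one sustained push followed by one reversal. (2) No rule for timing the steps tolerates more than stepping periodically at the highest rate. (3) Without preview, the memoryless law $x(t_k)=-\kappa\dot x(t_k)$, clipped to the step limit, is as good as any nonlinear or learning footstep planner.

## V. Least Reach and the Value of Preview

We now remove the separate step limit, which amounts to taking $S=2R$. Let $R^*$ be the least reach for which some controller is safe from $(0,0)$. Define
$$\Gamma(\theta)=\alpha\cosh\theta+\alpha\cosh(\theta-\alpha H)\cosh\beta(T-H)-\beta\sinh(\theta-\alpha H)\sinh\beta(T-H).$$

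**Theorem 2 (Least Reach).** In (a)–(c), assume $H<T$ and that $U=0$ or $H=0$.

(a) $R^*$ is finite if and only if
$$\Gamma\!\left(\frac{\alpha\beta T}{\alpha+\beta}\right)>0. \tag{8}$$
For $H=0$ this is (1). When (8) holds, $R^*=r(V^*)>\ell$, where $V^*$ is the least $V$ with $\dot Z_V(T)\le V$.

(b) Suppose $\Gamma(\alpha T/2)>0$, and put
$$\chi=\frac{(\alpha^2+\beta^2)\sinh(\alpha T/2)\sinh\beta(T-H)}{\beta\,\Gamma(\alpha T/2)}.$$
If $\chi\le1$ or $\alpha=\beta$, then $R^*=\ell(1+\chi)$.

(c) When (8) holds, the law (7) remains safe with reach $R^*$ if the stance durations vary unpredictably in $[T_0,T]$, where $T_0>0$ and $T_0\ge H$.

(d) For every $U<A$ and every $H\in[T,\infty]$, we have $R^*=\ell$.

*Proof: see Appendix E.*

Theorem 2 has the following consequences. (1) The vertical limit (8) does not depend on $D$. Beyond it, an arbitrarily small uncancelled horizontal acceleration defeats a leg of any length. (2) For point feet, one step of preview is both necessary and sufficient to match complete foreknowledge. (3) Without vertical motion, so that $\alpha=\beta=\lambda$,
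$$R^*=\ell\left(1+\tanh\frac{\lambda T}{2}\,\sinh\lambda(T-H)\right).$$
At $H=0$ this equals $\ell\cosh\lambda T$, and $\kappa=\lambda^{-1}\coth\lambda T$. This is the deadbeat gain used in [16], which is therefore optimal for reach in that case.

**Corollary 1 (Two Horizontal Directions).** Let $x,a,u,s_k$ take values in $\mathbb R^2$, with common $f$ and common touchdown times. If the limits are imposed separately on each axis, Theorem 1 holds with (6) required on both axes. If there is no step limit and $x,a,u$ are measured in the same norm, the least reach is the scalar $R^*$ of Theorem 2.

*Proof: see Appendix F.*

## VI. Commanded Walking with Torque Gating and Impact Errors

Safety alone lets the robot drift across the ground. This section prescribes its gait and restores the impact errors of [1].

Take $t_k=kT$ and $H=0$, and allow the following data, all periodic over $N$ steps.

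- The step must satisfy $S_k^-\le s_k\le S_k^+$. Positive intervals enforce forward progress, and alternating intervals keep the feet from crossing.
- The position must stay in a bounded tube, $\underline x(t)\le x(t)\le\overline x(t)$.
- The torque must satisfy $|u(t)|\le U(t)$, where $U(t)\in[0,A]$ is measurable. Gating corresponds to $U(t)=0$.
- After each step is chosen, an unknown error $(\delta_s,\delta_r)$ is added to the state, with $|\delta_s|\le\Delta_s$ and $|\delta_r|\le\Delta_r$.

Call $\zeta=(x(t_k^-)-s_k,\ \dot x(t_k^-))$ the *planned state*, and write $\Delta=(\Delta_s,\Delta_r)$. Let $P^+_{k,\zeta}$ start from $\zeta+\Delta$ at time $kT$ and follow
$$\ddot x=\max\{\alpha^2x,\beta^2x\}+A-U(t),$$
with step $S_j^+$ and error $\Delta$ at each later time $jT$. Define $P^-_{k,\zeta}$ in the same way, using the minimum, $-(A-U(t))$, $S_j^-$ and $-\Delta$.

**Theorem 3 (Commanded Walking).** The following are equivalent.

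(a) From some initial state, some controller meets these constraints for all ground motions and errors.

(b) There are $N$-periodic points $\zeta_k^\pm=(x_k^\pm,V_k^\pm)$ with $V_k^-\le V_k^+$ such that, for every $k$ and both $\zeta\in\{\zeta_k^-,\zeta_k^+\}$,
$$\begin{aligned}P^+_{k,\zeta}(t)&\le\overline x(t), & \dot P^+_{k,\zeta}(jT^-)&\le V_j^+,\\ P^-_{k,\zeta}(t)&\ge\underline x(t), & \dot P^-_{k,\zeta}(jT^-)&\ge V_j^-\end{aligned} \tag{9}$$
for all $t\ge kT$ and $j>k$.

Conditions (9) are convex in the $4N$ unknowns. When they hold, one successful controller sets $u=-(U(t)/A)a$, aims the planned state at the segment $[\zeta_k^-,\zeta_k^+]$, and clips the step to $[S_k^-,S_k^+]$.

*Proof: see Appendix G.*

Thus, if any controller can guarantee a given tracking accuracy in this setting, a clipped affine footstep law can too.

## VII. Adaptive Foot Placement with Unknown Sinusoidal Motion

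### A. The limit before learning

Knowing only that the motion is a sum of sinusoids does not help a controller that must be safe from the start.

**Corollary 2 (Sinusoidal Motion).** Suppose (6) has no solution for $H=0$. Consider any controller that measures only $(x,\dot x)$, with sensor errors of size up to some $\eta>0$. Then there are finite sums of sinusoids $f,a$ (constants included) satisfying (3), and admissible sensor errors, for which $|x|$ exceeds $R$.

*Proof: see Appendix F.*

### B. Adaptive law

In steady state, adaptation can supply the one step of preview that Theorem 2(d) calls for. Take $t_k=kT$ and no step limit. As in [1], suppose that during step $k$ both $f$ and $a$ are fixed linear combinations of
$$1,\quad \cos(\omega_it+\phi_ik),\quad \sin(\omega_it+\phi_ik),\qquad i=1,\dots,n_\omega.$$
The coefficients, frequencies $\omega_i$ and phase jumps $\phi_i$ are unknown. The controller knows $n_\omega$ and the bounds (3), and measures the past of $(f,a)$.

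Let $G_k\in L^2([0,T];\mathbb R^2)$ be the ground motion during step $k$, with $G_k=0$ for $k<0$. Put $m=2n_\omega+1$, and define $\Phi_kb=\sum_{i=1}^m b^{(i)}G_{k-i}$ for $b\in\mathbb R^m$. We use the standard normalized gradient law [17]
$$e_k=G_k-\Phi_kb_k,\qquad b_{k+1}=b_k+\frac{\Phi_k^*e_k}{1+\|\Phi_k\|^2}. \tag{10}$$
The forecast $(\hat f,\hat a)$ for step $k$ is $\Phi_kb_k$, clipped pointwise to (3). The controller applies $u=-(U/A)\hat a$. It places the foot so that the forecast velocity at $t_{k+1}$ equals a commanded value $v_d$.

### C. Performance

**Theorem 4 (Adaptive Performance).** For every initial state and all $0<\alpha\le\beta$, this controller keeps all signals bounded and achieves
$$\sum_k|\dot x(t_k)-v_d|^2<\infty,\qquad \limsup_{t\to\infty}|x(t)|\le r(|v_d|).$$
No controller with cadence $T$ and $\dot x(t_k)\to v_d$ guarantees a smaller bound over all finite sums of sinusoids satisfying (3), even with complete foreknowledge.

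*Proof: see Appendix H.*

No excitation condition is needed, and the vertical motion may violate (1).

## VIII. Case Study: Pendulum Parameters of the Digit Robot

We evaluate Theorem 2 at $z_{sc}=0.95$ m and $T=0.35$ s, the values used in [1]. The table gives $R^*$ for point feet and $A=1$ m/s². Its entries scale linearly with $A$.

| Bound on vertical acceleration | $H=0$ | $H=T/2$ | $H\ge T$ |
|---|---|---|---|
| $0$ | 0.165 m | 0.126 m | 0.097 m |
| $0.3g$ | 0.247 m | 0.180 m | 0.138 m |
| $0.5g$ | 0.359 m | 0.252 m | 0.194 m |

At this cadence, (1) holds for vertical accelerations up to at least $0.99g$, so reach is the binding constraint. The vertical limit falls to about $0.68g$ at $T=0.5$ s and to about $0.27g$ at $T=0.8$ s.

## IX. Discussion

### A. Cases left open

With both ankle torque and preview $0<H<T$, the ankle can act before a reversal arrives. Condition (6) is then still sufficient, but we have not shown it to be necessary. We also have not determined the trade-off between reach and a binding step limit when $H\ge T$.

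### B. Scope of the model

The impossibility results concern (2). A robot that varies its height or uses a long double-support phase has additional inputs. The results also assume that only amplitude bounds on the ground acceleration are known. A known bandwidth allows some prediction and can lower the required reach. Friction limits and ground rotation are not modeled.

## X. Conclusion

For the constant-height pendulum with a weak ankle and no preview, or with point feet and less than one step of preview, survival on unknown moving ground is decided by one pushed gait and its reversal. A clipped linear law at fixed cadence succeeds whenever any controller does. Without a separate step limit, the tolerable vertical motion has a closed form, and prediction reduces the required reach exactly to the static lean. An adaptive predictor realizes that reduction in steady state for sinusoidal motion.

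## Appendix

### A. Proof of Lemma 1 and three consequences

For (i), let $c$ be $d$ minus its accumulated jumps. Then $c\le d$, $\dot c=\dot d$, and $\ddot c=\varphi c+h$ with $h\ge0$. Every Picard iterate of the corresponding integral equation is nonnegative, so $c,\dot c\ge0$. If the initial state is nonzero, then $c>0$ after $t_0$, and $\ddot c\ge\alpha^2c$ gives the remaining claims. Reversing time gives (ii). ∎

The difference of two solutions of $\ddot x=F(x)$ satisfies $\ddot d=\varphi d$ with $\varphi\in[\alpha^2,\beta^2]$. Lemma 1 therefore applies to both $d$ and $-d$. We also use the following facts.

**(F1)** *A pushed trajectory dominates every solution of (5) that has the same steps and a smaller or equal initial state. Each component of its state is a continuous, nondecreasing, convex function of its initial state.*

Domination follows from Lemma 1(i) and $F(x)\ge fx+w$. A pushed trajectory itself solves (5), with $w=D$, $f=\beta^2$ where $x>0$, and $f=\alpha^2$ elsewhere. Each component is thus a finite-valued maximum of nondecreasing affine functions.

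**(F2)** *Let $\mathcal E=\{x>-\ell,\ \dot x>0\}$. A motion with $\ddot x\ge\alpha^2x+D$ and no steps that enters $\mathcal E$ stays there, with increasing velocity. If a solution of $\ddot x=F(x)$ has $\dot x(t_2)>\max\{\dot x(t_1),0\}$ for some $t_1<t_2$, it is in $\mathcal E$ at $t_2$.*

The first claim is Lemma 1(i) for $x+\ell$. For the second, at some intermediate time both $\dot x$ and $\ddot x=F(x)$ are positive, and $F(x)>0$ means $x>-\ell$.

**(F3)** *If $r\ge\ell$ and a solution of (5) without steps has $|x|\le r$ at both ends of an interval, then $|x|\le r$ throughout.*

This holds because $x$ is convex where $x>\ell$ and concave where $x<-\ell$.

### B. Proof of Lemma 2

Fix $\dot X(0)=V$. By Lemma 1(i), $\dot X(T)$ increases with $X(0)$ at a rate of at least $\alpha^2T$. This gives existence, uniqueness and continuity. Since $F(-\ell)=0$, we have $X_0\equiv-\ell$.

Let $V>W$ and $d=X_V-X_W$, so that $\dot d(0)=\dot d(T)>0$. Lemma 1(i) excludes $d(0)\ge0$, and Lemma 1(ii) applied to $-d$ excludes $d(T)\le0$. Hence $r$ and $\sigma$ are strictly increasing.

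At the first zero of $d$ we have $\dot d>0$. Applying Lemma 1 forward and backward from that point gives $\dot d>0$ on $[0,T]$. With $W=0$, this shows $\dot X_V>0$. If $\dot X_V$ exceeded $V$ somewhere, (F2) would give $\dot X_V(T)>V$.

Finally, the energy
$$E(x,v)=\tfrac12v^2-\int_0^xF$$
is conserved, so $\int_{-r}^{X_V(T)}F=0$, where $r=r(V)\ge0$. Since $F(x)+F(-x)\ge0$ and $F>0$ on $(0,\infty)$, this forces $X_V(T)\le r$. ∎

### C. Additional lemma for Theorems 1, 2 and 4

**Lemma 3 (Position and Velocity Bounds).** Write $X=X_V$, $Z=Z_V$ and $r=r(V)$.

(a) If $\dot Z(T)\le V$, then $|\dot Z|\le V$ and $Z\le r$ on $[H,T)$.

(b) If $\dot Z(nT)\le V$ for all $n\ge1$, then $Z(nT^-)\le r$ for all $n\ge1$.

(c) If $\sigma(V)\le S$ and $X(H)=0$, then $\dot Z(nT)\le V$ for all $n\ge1$.

(d) Every solution of (5) on $[0,T]$ with $\dot x(0)=\dot x(T)=V$ satisfies $|x|\le r$.

*Proof.* (a) The function $-X$ solves (5), so (F1) gives $\dot Z\ge-\dot X\ge-V$. Since $\dot Z(H)\le0$, (F2) gives $\dot Z\le V$. Moreover,
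$$\frac{d}{dt}E(-X,-\dot X)=\dot X\,\bigl(F(X)+F(-X)\bigr)\ge0.$$
Hence $E(Z,\dot Z)\ge E(r,-V)$ on $[H,T)$. If $Z>r$ at some time, this would give $\dot Z^2>V^2$.

(b) Let $d(t)=Z(t+T)-Z(t)$ for $t\ge H$. The steps cancel, so $d$ has no jumps. By (a), it suffices to show that $d(nT)\le0$ for all $n\ge1$.

Suppose $d(nT)>0$. If $\dot d(nT)\ge0$, then $\dot d\to\infty$, which contradicts the hypothesis. So $\dot d(nT)<0$, and Lemma 1(ii) gives $d(H)\ge0>\dot d(H)$.

On $[0,H]$ put $y(t)=Z(T+t)+X(t)$. Then $\ddot y\ge\alpha^2y$ and $(y,\dot y)(H)=(d,\dot d)(H)$. Lemma 1(ii) gives $\dot y(0)<0$, that is, $\dot Z(T)<-V$. This contradicts (a).

(c) At time $H$, the state of $Z$ is at most that of the periodic gait, and its steps are at least as long. Apply Lemma 1(i).

(d) The difference $d=X-x$ satisfies $\ddot d\ge fd$ and $\dot d(0)=\dot d(T)=0$. Lemma 1 excludes $d(0)>0$ and $d(T)>0$, so $x\ge-r$ at both ends. The same argument for $-x(T-t)$ gives $x\le r$ at both ends. Now use (F3). ∎

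### D. Proof of Theorem 1

Write $\zeta_V=(X_V,\dot X_V)(H)$.

**Part (a).** The solutions of (6) form a closed set, so there is a least one, $V$. It is positive because $\dot Z_0(T)>0$. If $X_V(H)>0$, continuity would give $W<V$ with $X_W(H)=0$, and $W$ would satisfy (6) by Lemmas 2 and 3(c). Hence $X_V(H)\le0$ and $0\le\kappa<\infty$.

The left side of (7) is affine in $x(t_k)$ with slope at least one, and it depends only on previewed data. The controller is therefore well defined. Write $X=X_V$, $Z=Z_V$ and $r=r(V)$.

*Step 1: the invariant set.* From a state $z$, run the pushed trajectory that takes the step $S$ immediately and then every $T$ seconds. Let $K^+$ be the set of $z$ for which every state just before a step, including $z$ itself, is at most $(r,V)$.

By (F1), $K^+$ is a convex lower set. One period of this pushed motion maps $K^+$ into itself. The set contains $(X,\dot X)(T^-)$, because $\sigma(V)\le S$ and $X\le r$. It contains $(Z,\dot Z)(T^-)$ by Lemma 3(b). Put $K=K^+\cap(-K^+)$.

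*Step 2: the unclipped step.* Shift a touchdown to time $0$ and assume $|\dot x(0)|\le V$. Let $x^\circ$ be the motion that results from the unclipped step $s^\circ$. By (7), its state at $H$ is $\mu\zeta_V$ for some real $\mu$. The difference $d=X-x^\circ$ satisfies
$$\ddot d\ge fd,\qquad \dot d(0)\ge0,\qquad d(H)+\kappa\dot d(H)=0.$$
If $d(0)>0$, Lemma 1(i) contradicts the last equation. If $\mu>1$, then $d(H)\ge0>\dot d(H)$, and Lemma 1(ii) contradicts $\dot d(0)\ge0$. The same arguments apply to $-x^\circ$. Therefore
$$|x^\circ(0)|\le r,\qquad |\mu|\le1.$$

On $[H,T)$, the motion $x^\circ$ is thus a convex combination of the solutions of (5) that start at $\zeta_V$ and $-\zeta_V$. These are dominated by $X$ and $Z$, respectively. So the final state $z^\circ$ of $x^\circ$ lies in $K^+$, and by symmetry in $K$. In particular, $K$ is nonempty. Being convex and symmetric, it contains $(0,0)$.

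*Step 3: clipping.* Suppose the state before the step is in $K$, and let $z'$ be the state before the next step. If $|s^\circ|\le S$, then $z'=z^\circ\in K$.

If $s^\circ>S$, the step taken is $S$, so $z'\in K^+$ by (F1). Also $z'\ge z^\circ$, so $-z'\le-z^\circ$ and hence $-z'\in K^+$. The case $s^\circ<-S$ is symmetric. Thus $K$ is invariant.

In every case $x(0)$ lies between $x(0^-)$ and $x^\circ(0)$, so $|x(0)|\le r$. By (F3), $|x|\le r\le R$ throughout the stance.

**Part (b).** Assume that a safe controller exists. We construct a solution of (6).

For $\epsilon=\pm1$, say that a touchdown has *type* $\epsilon$ if $(f,a)=(\alpha^2,-\epsilon A)$ on $(t_k,t_k+H]$. When $H=0$, every touchdown has both types. Let $V$ be the supremum of $\epsilon\dot x(t_k)$ over all ground motions, both signs, and all touchdowns of type $\epsilon$.

The first touchdown can be given either type, so $V\ge0$. Each stance lasts at least $T$ and has $|x|\le R$ and bounded acceleration. Hence $\dot x$ is uniformly bounded, and $V<\infty$.

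Let $Q$ be the set of states at time $H$ whose pushed trajectory, with the step $S$ at $T,2T,\dots$, has velocity at most $V$ at all of these times. By (F1), $Q$ is a closed convex lower set.

*Step 1: the robot must be prepared for both directions.* Take a touchdown of type $+1$ with nonnegative velocity, and shift it to time $0$. Since $U=0$ or $H=0$, the motion on $(0,H]$ obeys
$$\ddot x=\alpha^2x+D. \tag{11}$$
We claim that its state $\zeta$ at time $H$ lies in $Q\cap(-Q)$.

Suppose $\epsilon\zeta\notin Q$ for one of the signs. Let $P$ be the pushed trajectory from $\epsilon\zeta$, and let $n$ be least with $\dot P(nT)>V$.

We first check that $(P,\dot P)(nT^-)\in\mathcal E$. If $n\ge2$ or $\dot P(H)\le V$, this is (F2). Otherwise $n=1$, and $y=\epsilon(x+\ell)$ solves $\ddot y=\alpha^2y$ on $[0,H]$ with $\dot y(H)>V\ge\max\{\dot y(0),0\}$. At some time both $\dot y$ and $\ddot y$ are positive, so $y(H)>0$. Hence $\epsilon\zeta\in\mathcal E$, and (F2) applies again.

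Now change the ground motion after time $H$. Set $a=-\epsilon A$. Up to time $nT$, set $f=\beta^2$ where $P>0$ and $f=\alpha^2$ elsewhere. After $nT$, set $f=\alpha^2$. The decisions up to time $0$ are unchanged, and so is $\zeta$.

Whatever the controller does, $d=\epsilon x-P$ satisfies $\ddot d\ge fd$ on $(H,nT)$. In $(H,t]$, the robot takes at most $\lfloor t/T\rfloor$ steps, each of size at most $S$, while $P$ takes exactly that many steps of size $S$. The jumps of $d$ therefore have a nonnegative sum. Lemma 1(i) gives
$$\epsilon(x,\dot x)(nT^-)\ge(P,\dot P)(nT^-).$$

By (F2), $\epsilon\dot x\ge\dot P(nT)>V$ from time $nT$ until the next touchdown. If there is no further touchdown, $x$ is unbounded. If there is one, it has type $\epsilon$ and contradicts the definition of $V$. This proves the claim.

By reflection, the claim also applies to touchdowns of type $-1$ with nonpositive velocity. Take touchdowns whose signed velocities are nonnegative and tend to $V$, and pass to a subsequence. We obtain a solution $\bar x$ of (11) on $[0,H]$ with
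$$\bar x(0)\ge-R,\qquad \dot{\bar x}(0)=V,\qquad \bar\zeta:=(\bar x,\dot{\bar x})(H)\in Q\cap(-Q).$$
Continue $\bar x$ to $[H,T]$ as a pushed trajectory. Then $\dot{\bar x}(T)\le V$.

*Step 2: choosing a gait.* Let $W$ be the largest number in $[0,V]$ with $\sigma(W)\le S$ and $X_W(H)\le0$. It exists because $0$ qualifies. Since $X_W$ is nondecreasing, it solves (11) on $[0,H]$. So $d=\bar x-X_W$ satisfies an equation $\ddot d=\varphi d$ on all of $[0,T]$.

If $d(0)>0$, Lemma 1(i) gives $\dot d(T)>V-W$, that is, $\dot{\bar x}(T)>V$. Hence $\bar x(0)\le X_W(0)$, and $r(W)\le R$.

*Step 3: the reversal condition.* By the maximality of $W$, one of three cases holds.

If $W=V$, then $\bar\zeta\le\zeta_W$. Since $-\bar\zeta\in Q$, also $-\zeta_W\in Q$. This is the last condition in (6).

If $X_W(H)=0$, the last condition follows from Lemma 3(c).

The remaining case is $W<V$ and $\sigma(W)=S$. A solution of (11) with state $(x,v)$ at time $H$ has initial velocity
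$$v\cosh\alpha H-\alpha x\sinh\alpha H-c,\qquad c=\frac D\alpha\sinh\alpha H.$$
Put $\mu=(W+c)/(V+c)\in[0,1]$. Then $\mu\bar\zeta$ and $\zeta_W$ both arise from initial velocity $W$, so they are comparable by Lemma 1(i). By convexity and symmetry, $\mu\bar\zeta\in Q\cap(-Q)$.

If $\mu\bar\zeta\ge\zeta_W$ and the two differ, the pushed trajectory from $\mu\bar\zeta$ diverges from the periodic gait, contradicting $\mu\bar\zeta\in Q$. So $\mu\bar\zeta\le\zeta_W$, and therefore $-\zeta_W\in Q$. This shows that $\dot Z_W(nT)$ is bounded above.

It remains to improve that bound to $W$. Let $d$ be $Z_W$ minus the periodic gait. It has no jumps, and $\dot d(H)\le0$. Suppose $\dot d(nT)>0$. If $d(nT)\ge0$, then $\dot d\to\infty$, contradicting the upper bound. If $d(nT)<0$, Lemma 1(ii) for $-d$ gives $\dot d(H)>0$. Hence $\dot Z_W(nT)\le W$ for all $n$, and $W$ satisfies (6). ∎

### E. Proof of Theorem 2

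**(a)** Let $S=2R$, and suppose $r(V)\le R$ and $\dot Z_V(T)\le V$. Then $\sigma(V)\le2r(V)\le S$. By Lemma 3(a), the state of $Z_V$ after its first step is at most $(-r(V),V)$, so the periodic gait dominates it from then on. Thus (6) reduces to these two inequalities.

By Theorem 1, $R^*=r(V^*)$ if $V^*$ exists, and $R^*=\infty$ otherwise. Since $V^*>0$, we have $R^*>\ell$.

It remains to decide when $V^*$ exists. Put $\theta=\alpha\beta T/(\alpha+\beta)$ and $t^*=\theta/\alpha$, so that $\beta(T-t^*)=\theta$. For $D=0$ and $V=\cosh\theta$, the pushed gait is
$$\tilde X(t)=\begin{cases}\alpha^{-1}\sinh\alpha(t-t^*),&t\le t^*,\\ \beta^{-1}\sinh\beta(t-t^*),&t\ge t^*.\end{cases}$$
If $H<t^*$, the solution of $\ddot y=\beta^2y$ that starts at time $H$ from the negative of the state of $\tilde X$ has
$$\dot y(T)=\cosh\theta-\Gamma(\theta)/\alpha. \tag{12}$$

Suppose $\Gamma(\theta)>0$, and let $\tilde Z$ be the reversal trajectory of $\tilde X$. If $\tilde Z$ stays positive on $[H,T)$, then $H<t^*$ and $\tilde Z=y$. Otherwise it reaches a state with nonpositive position and negative velocity, after which its velocity stays negative. Either way, its velocity at $T$ is less than $\cosh\theta$.

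By continuity, this strict inequality persists for some small $D'>0$. Multiplying both trajectories by $D/D'$ shows that $V^*$ exists.

Conversely, suppose $V^*$ exists. Under the unclipped law (7), the next touchdown velocity is $\mu_f\dot x(t_k)$ plus a linear function of $w$, where $\mu_f$ depends only on $f$. Taking $w=0$ on $[0,H]$ and $w=\pm D$ afterward contributes at least $D(T-H)$ in magnitude, with either sign. Step 2 of the proof of Theorem 1(a) therefore gives
$$|\mu_f|\le1-D(T-H)/V^*<1.$$

If $H\ge t^*$, then $\Gamma(\theta)>0$ by inspection. If $H<t^*$, take $w=0$ and $\dot x(0)=\cosh\theta$. Consider two profiles of $f$ that switch from $\alpha^2$ to $\beta^2$, one just after $t^*$ and one just after $H$. They have the same preview, so they produce the same $x(0)$.

Under the first profile, $\tilde X$ is a solution and $\dot x(T)<\cosh\theta$. Hence $x(0)<\tilde X(0)$. Under the second, comparison and (12) give
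$$-\cosh\theta<\dot x(T)<-\cosh\theta+\Gamma(\theta)/\alpha.$$
Thus $\Gamma(\theta)>0$. For $H=0$, dividing by $\cosh\theta\,(1+\cosh\beta T)$ gives (1).

**(b)** As long as $(V/\alpha)\tanh(\alpha T/2)\le\ell$, the gait is
$$X_V(t)=-\ell+\frac{V\sinh\alpha(t-T/2)}{\alpha\cosh(\alpha T/2)}\le0.$$
Then $Z_V\ge-X_V\ge0$ on $[H,T)$, so $\ddot Z_V=\beta^2Z_V+D$ there. Integration gives
$$\dot Z_V(T)-V=\ell\,\frac{\alpha^2+\beta^2}{\beta}\sinh\beta(T-H)-\frac{V\,\Gamma(\alpha T/2)}{\alpha\cosh(\alpha T/2)}.$$
This first vanishes when $(V/\alpha)\tanh(\alpha T/2)=\ell\chi$, which lies in the stated range if $\chi\le1$. There $r(V)=\ell(1+\chi)$. If $\alpha=\beta$, then $F$ is affine and no sign condition is needed.

**(c)** By Lemmas 2 and 3(a), the states of $X_{V^*}$ and $Z_{V^*}$ are at most $(R^*,V^*)$ on all of $[H,T)$. Step 2 of the proof of Theorem 1(a) then gives $|x|\le R^*$ and $|\dot x|\le V^*$ at every time in $[H,T]$ before the next step. The induction can restart from any such time, and (F3) bounds $x$ on $[0,H]$.

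**(d)** Set $u=-(U/A)a$ and $t_k=kT$, and choose each step so that $\dot x(t_{k+1})=0$. Lemma 3(d) gives $|x|\le\ell$.

If $R<\ell$, the constant motion $(f,a)=(\alpha^2,-A)$ forces $\ddot x\ge\alpha^2(\ell-R)>0$ on any safe trajectory. This is impossible, because safe trajectories have bounded velocity. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1.* With separate limits, run the scalar controller on each axis. Both use $t_k=kT$. With a common norm, apply the unclipped law to the vector $x$. It is linear in the state and $w$, with scalar coefficients. Hence $\psi(x)$ follows the scalar closed loop for every linear functional $\psi$ of norm at most one, and $\|x\|\le R^*$.

For necessity, restrict $a$ to multiples of one unit vector $e$. Apply the corresponding coordinate functional, or a norm-one functional with $\psi(e)=1$. This turns a safe vector controller into a safe scalar one. ∎

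*Corollary 2.* Run the controller with zero sensor error. Theorem 1(b) gives a ground motion and a finite time $\bar t$ at which $|x|>R$. The Fejér means of this motion on $[0,\bar t+1]$ are finite sums of sinusoids, satisfy (3), and converge in $L^1$.

With the decisions held fixed, the corresponding states converge uniformly on $[0,\bar t]$ by Grönwall's inequality. For a sufficiently good approximation, $|x|$ still exceeds $R$ and the state differs by less than $\eta$. Let the sensor error cancel that difference. The controller then makes the same decisions. ∎

### G. Proof of Theorem 3

Fact (F1) remains valid with $D$ replaced by $A-U(t)$ and with the errors included. So $P^+_{k,\zeta}$ and its velocity are convex and nondecreasing in $\zeta$, while $P^-_{k,\zeta}$ and its velocity are concave and nondecreasing. This proves the convexity of (9).

For given $V_j^\pm$, let $Q_k^+$ and $Q_k^-$ be the sets of $\zeta$ that satisfy the first and second lines of (9), respectively. Both are closed and convex, and $Q_k^+$ and $-Q_k^-$ are lower sets. Put $Q_k=Q_k^+\cap Q_k^-$.

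*(a) implies (b).* Let $V_k^+$ and $V_k^-$ be the supremum and infimum of $\dot x(jT^-)$ over all $j\equiv k\pmod N$, ground motions and errors. The tube is bounded, so all planned states lie in a bounded set.

Let $\zeta$ be a planned state that occurs at step $k$. From then on choose $a=-A$, the errors $\Delta$, and the profile of $f$ that $P^+_{k,\zeta}$ follows. Since $u\le U(t)$ and $s_j\le S_j^+$, Lemma 1(i) shows that the actual state dominates that of $P^+_{k,\zeta}$. Hence $\zeta\in Q_k^+$. Symmetrically, $\zeta\in Q_k^-$.

The sets $Q_k$ are closed and $N$-periodic. Limit points of planned states whose velocities tend to $V_k^\pm$ give the required $\zeta_k^\pm$.

*(b) implies (a).* Start from $\zeta_0^++(S_0^+,0)$ and take the step $S_0^+$. We show by induction that the planned state at step $k$ lies in $Q_k$.

If it does, the motion during that stance lies between $P^-$ and $P^+$, and so stays in the tube. By monotonicity, the state $z$ before the next step has velocity in $[V_{k+1}^-,V_{k+1}^+]$ and satisfies
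$$z-(S_{k+1}^+,0)\in Q_{k+1}^+,\qquad z-(S_{k+1}^-,0)\in Q_{k+1}^-.$$
Some step $s^\circ$ puts $z-(s^\circ,0)$ on the segment $[\zeta_{k+1}^-,\zeta_{k+1}^+]$, which lies in $Q_{k+1}$. If $s^\circ$ is admissible, the induction is complete.

If $s^\circ>S_{k+1}^+$, the clipped planned state lies in $Q_{k+1}^+$ by the display. It also lies above a point of $Q_{k+1}^-$, so it belongs to $Q_{k+1}$. The other case is symmetric. ∎

### H. Proof of Theorem 4

The sequence $G_k$ satisfies the recurrence whose characteristic polynomial is
$$(z-1)\prod_{i=1}^{n_\omega}\bigl(z^2-2z\cos(\omega_iT+\phi_i)+1\bigr).$$
Hence $G_k=\Phi_kb^*$ for some $b^*$ and all $k\ge m$. Expanding (10) gives, for these $k$,
$$|b_{k+1}-b^*|^2\le|b_k-b^*|^2-\frac{\|e_k\|^2}{1+\|\Phi_k\|^2}.$$
Since $\Phi_k$ is uniformly bounded, $b_k$ is bounded and $\sum_k\|e_k\|^2<\infty$. Clipping does not increase the forecast error.

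Write $v_k=\dot x(t_k)$, and let $C$ denote constants independent of $k$. The forecast final velocity increases with $x(t_k)$ at a rate of at least $\alpha^2T$, so $|x(t_k)|\le C(1+|v_k|)$. By Grönwall's inequality, the true and forecast states differ by at most $C\|e_k\|(1+|v_k|)$ during the stance. In particular,
$$|v_{k+1}-v_d|\le C\|e_k\|(1+|v_k|).$$
Since $\|e_k\|\to0$, the sequence $v_k$ is bounded, and then $v_k-v_d$ is square summable.

The forecast trajectory solves (5). It differs by at most $C|v_k-v_d|$ from the solution of the same equation whose velocity is $v_d$ at both ends. Lemma 3(d), after reflection if $v_d<0$, gives $\limsup|x|\le r(|v_d|)$.

For optimality, assume $v_d\ge0$ by reflection. Let $f$ be the $T$-periodic profile followed by $X_{v_d}$. Choose as ground motion a Fejér mean $f'$ of this profile, together with $a=-A$. Let $y$ solve $\ddot y=f'y+D$ with $\dot y(0)=\dot y(T)=v_d$.

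Every controller has $\ddot x\ge f'x+D$. Comparison therefore gives constants $c_1,c_2>0$ with
$$v_{k+1}-v_d\ge c_1\bigl(x(t_k)-y(0)\bigr)+c_2(v_k-v_d).$$
If $v_k\to v_d$, then $\limsup_k x(t_k)\le y(0)$. As $f'\to f$ in $L^1$, we have $y(0)\to-r(v_d)$. No smaller bound can therefore hold for all these motions. ∎
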